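\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{define}[thm]{Definition}
\newtheorem{assume}[thm]{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\osc}{osc}

\title{The optimal rate for recovering stochastic forced Hamiltonian flows from multiple Stratonovich integrals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parametric Generalized Forced Hamiltonian Neural Networks (PGFHNNs) model one time step of a stochastic system by a map whose parameters are multiple Stratonovich integrals. We determine how accurately the exact stochastic flow can be recovered from the integrals of length at most $N$ when the time step is fixed. For analytic coefficients and any step size, there are PGFHNNs whose $C^r$ error on a compact set is almost surely at most $e^{-cN^2}$ for large $N$, where $c>0$ is an absolute constant. This is faster than the factorial rate of the Stratonovich-Taylor series for linear equations, and it does not require that series to converge. We also prove a lower bound for every measurable function of the same integrals, in terms of the Lie brackets of the vector fields. It shows that $e^{-\Theta(N^2)}$ is the exact order for all systems with a finite-dimensional non-nilpotent Lie algebra, and for Langevin systems with a non-degenerate equilibrium. The results apply to general Stratonovich equations with analytic coefficients.
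\end{abstract}

\section{Introduction}

A mechanical system exposed to friction and noise is commonly described by a stochastic forced Hamiltonian system
\begin{equation}\label{eq:sde}
dz=V_0(z)\,dt+\sum_{i=1}^m V_i(z)\circ dW^i(t),\qquad
V_i=\Big(\frac{\partial H_i}{\partial p},\,-\frac{\partial H_i}{\partial q}+f_i\Big),
\end{equation}
where $z=(q,p)\in\R^{2n}$, the $H_i$ are Hamiltonians, the $f_i$ are forces, and $W$ is a standard Wiener process in $\R^m$, $m\ge1$. Brantner and Tyranowski \cite{BT} proposed to learn the flow $F$ of \eqref{eq:sde} over one time step with a PGFHNN that receives multiple Stratonovich integrals as parameters. They note that, formally, $F$ is parametrized by the infinite sequence of all such integrals. A network can only receive the vector $\mu_N$ of integrals of length at most $N$. Since the time step is fixed by the data, the error caused by this truncation cannot be removed by a larger network or by more training.

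The goal of this work is to find the size of that error. For analytic coefficients and a compact set $K$, we show that there are PGFHNNs $\Phi_N$ such that almost surely, for large $N$,
\begin{equation}\label{eq:up}
\|F-\Phi_N(\cdot,\mu_N)\|_{C^r(K)}\le e^{-cN^2}
\end{equation}
(Theorem~\ref{thm:upper}). Conversely, arbitrary measurable maps $\Phi_N$ satisfy almost surely, for large $N$,
\begin{equation}\label{eq:low}
\sup_K|F-\Phi_N(\cdot,\mu_N)|\ge e^{-CN^2}\min(1,\beta_{N+1})^2,
\end{equation}
where $\beta_{N+1}$ is the size on $K$ of the Lie brackets of length $N+1$ (Theorem~\ref{thm:lower}). For the systems in Theorem~\ref{thm:exact} the two bounds have the same order, so accuracy $\epsilon$ requires integrals of length $N\asymp\sqrt{\log(1/\epsilon)}$. We first place these results in the literature.

\subsection{Stratonovich-Taylor expansions}

The classical theory fixes $N$ and lets the step size tend to zero \cite{KP}. For analytic coefficients the Stratonovich-Taylor series converges as $N\to\infty$, but in general only up to a stopping time \cite{BA}. For linear equations it converges at every step size, with an error of order $e^{-cN\log N}$. If the vector fields are complete and generate a nilpotent Lie algebra, finitely many integrals determine the flow exactly \cite{Yam}. In contrast, \eqref{eq:up} needs neither a small step nor an algebraic condition, and \eqref{eq:low} is a quantitative converse to the nilpotent case.

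\subsection{Linear functionals of the signature}

The sequence of all multiple integrals is the signature of the path $(t,W(t))$. Its linear functionals approximate solutions of stochastic differential equations \cite{CP}, and truncation rates were recently obtained in \cite{ABPR,HSSWZ}. The cost of storing a path through signatures on subintervals is studied in \cite{FPL}. The rate \eqref{eq:up} depends on using $\mu_N$ nonlinearly. Linear functionals cannot attain it even for a harmonic oscillator (see Section~\ref{sec:exact}).

\subsection{Recovering the driving path}

Le Jan and Qian \cite{LQ} proved that the full signature determines the Brownian path. By martingale convergence, $F$ can therefore be recovered from $\mu_N$ in the limit, but this gives no rate. Reconstruction procedures are given in \cite{CL,Geng,LX}, and polynomial moments of $W$ recover it at an algebraic rate \cite{FLO}. We do not obtain \eqref{eq:up} by inserting a reconstructed path into a Lipschitz estimate. We compare two paths at a number of signature levels proportional to $N$, and the errors at all but the highest of these levels cancel in the flow.

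\subsection{Outline of the paper}

Section~\ref{sec:prelim} fixes the setting. In Section~\ref{sec:osc} we show that, along a Brownian path, the running integrals approximate oscillating functions with error $e^{-cN^2}$. The mechanism, multiplication by noise followed by low-pass filtering, is that of the random demodulator \cite{Tropp}. Section~\ref{sec:upper} proves \eqref{eq:up}. It uses Gram matrices in the manner of moment methods for recovering a graph \cite{Marx}. Section~\ref{sec:lower} proves \eqref{eq:low} by Malliavin integration by parts, with constants tracked in $N$. Section~\ref{sec:summary} lists what remains open.

\section{Stochastic flows and multiple Stratonovich integrals}\label{sec:prelim}

Brownian scaling multiplies the $V_i$ by constants, so we take the time step to be $[0,1]$.

\subsection{Multiple integrals and drivers}

Put $W^0(t)=t$. For a word $w=i_1\ldots i_k$ in the letters $0,\ldots,m$, of length $|w|=k$, let
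\[
J_w(s,t)=\int_{s<s_1<\dots<s_k<t}\circ\, dW^{i_1}(s_1)\cdots\circ dW^{i_k}(s_k),\qquad
\mu_N=\big(J_w(0,1)\big)_{1\le|w|\le N},
\]
with $J_\emptyset=1$. We collect these integrals in the tensor series $\J(s,t)=\sum_wJ_w(s,t)e_w$, where $e_ve_w=e_{vw}$, and we put $\J(t,s)=\J(s,t)^{-1}$. The coefficients of a series $A$ are written $A^w$.

We work pathwise. Let $\alpha=2/5$. A \emph{driver} is a weakly geometric $\alpha$-H\"older rough path over $\R^m$, canonically extended by the time component. Let $\mathcal X_k$ be the set of drivers with homogeneous $\alpha$-H\"older norm at most $k$. We give drivers the $3/8$-H\"older topology and use the following facts from \cite{FV}.
\begin{enumerate}[label=(R\arabic*)]
\item Every driver has integrals $J_w$ with $\J(s,u)\J(u,t)=\J(s,t)$ and $J_{w0}(0,t)=\int_0^tJ_w(0,s)\,ds$. The product $J_vJ_w$ is the sum of the $J_u$ over all shuffles $u$ of $v$ and $w$.
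\item For all $w,s,t$ we have $|J_w(s,t)|\le(\Lambda|t-s|^\alpha)^{|w|}$, where $1\le\Lambda\le C(1+k)$ on $\mathcal X_k$. The Stratonovich lift of $W$ is almost surely a driver, and its constant $\Lambda$ has a Gaussian tail.
\item The set $\mathcal X_k$ is compact, and convergence in it is equivalent to uniform convergence of the $J_w(0,\cdot)$ with $|w|\le2$. Each $J_w$ depends continuously on the driver. Every driver is a limit of smooth paths.
\item For every driver, \eqref{eq:sde} has a local flow $F_{t,s}$, which for the Brownian driver is the Stratonovich flow. Its domain is open in $(s,t,z)$ and the driver, and the flow and its $z$-derivatives are continuous there.
\end{enumerate}

\begin{assume}[{\bf Standing assumptions}]\label{ass}
The functions $H_i$ and $f_i$ are real analytic, and $K\subset\R^{2n}$ is compact. Almost surely, all solutions starting in $K$ exist on $[0,1]$.
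\end{assume}

We write $F=F_{1,0}$. Since $f_i$ plays no special role below, the proofs apply to any analytic vector fields $V_i$. Only the final network construction uses the splitting $z=(q,p)$.

\subsection{The Stratonovich-Taylor remainder}

The $V_i$ extend holomorphically to a neighborhood $\mathcal O\subset\mathbb C^{2n}$ of $\R^{2n}$. The local flows on $\mathcal O$ are holomorphic, being locally uniform limits of flows driven by smooth paths. We regard vector fields as differential operators and put $V_w=V_{i_1}\cdots V_{i_k}$. The following estimate is of a standard type (compare \cite{BLY}). We include the proof because we need its dependence on $k$.

\begin{prop}\label{prop:taylor}
Fix a compact set $\mathcal O_0\subset\mathcal O$ and numbers $\rho,\Lambda>0$. There are $C,\tau>0$ with the following property. If $\varphi$ is holomorphic with $|\varphi|\le1$ on a ball $B(y,\rho)\subset\mathcal O_0$, then
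\begin{equation}\label{eq:cauchy}
\|V_w\varphi\|_{C^2(B(y,\rho/2))}\le C(C|w|)^{|w|}.
\end{equation}
Moreover, for every driver satisfying {\rm(R2)} with this $\Lambda$, for $0\le t-s\le\tau$, and for $k\ge0$,
\begin{equation}\label{eq:taylor}
\Big|\varphi(F_{t,s}(y))-\sum_{|w|\le k}J_w(s,t)V_w\varphi(y)\Big|\le\big(C(k+1)|t-s|^\alpha\big)^{k+1}.
\end{equation}
\end{prop}

\begin{proof}
For \eqref{eq:cauchy}, apply Cauchy's estimate $|w|$ times, shrinking the radius by $\rho/(4|w|)$ each time, and then once more.

Choose $\tau$ so that the solution stays in $B(y,\rho/2)$. For a subinterval $[s,t]$, let $E_k(\varphi;s,t)$ be the remainder in \eqref{eq:taylor} along this solution. Put $\|\varphi\|_k=\max_{|v|\le k}\|V_v\varphi\|_{C^2(B(y,\rho/2))}$, and let $\gamma_k$ be the best constant in $|E_k(\varphi;s,t)|\le\gamma_k\|\varphi\|_k|t-s|^{\alpha(k+1)}$. The basic estimates for rough differential equations give $\gamma_0,\gamma_1\le C$ and $E_k=O(|t-s|^{3\alpha})$ for $k\ge2$. By (R1),
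\[
E_k(\varphi;s,t)-E_k(\varphi;s,u)-E_k(\varphi;u,t)=\sum_{1\le|v|\le k}J_v(u,t)\,E_{k-|v|}(V_v\varphi;s,u).
\]
Since $3\alpha>1$, repeated bisection gives $\gamma_k\le C\sum_{i=1}^k((m+1)\Lambda)^i\gamma_{k-i}$ for $k\ge2$. Hence $\gamma_k\le C^{k+1}$, and \eqref{eq:taylor} follows from \eqref{eq:cauchy}.
\end{proof}

\section{Approximation of oscillating functions along a Brownian path}\label{sec:osc}

In this section $W$ denotes the component $W^1$, extended to a two-sided Wiener process. For compactly supported $g\in H^1(\R)$ we use the pathwise definition $\int g\,dW=-\int g'W\,dt$. The oscillation of a function on an interval is its maximum minus its minimum.

\subsection{The span of the running integrals}

Let $\mathcal V_N\subset L^2[0,1]$ be the complex span of the functions $J_w(0,\cdot)$ with $|w|\le N$. Let $\mathcal K_N$ be the space of continuous real functions on $\R$ that vanish outside $[0,1]$ and are orthogonal to $\mathcal V_N$. Define
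\[
\I u(t)=\int_{-\infty}^tu(s)\,ds,\qquad \mathcal Wu=W\,\I u-\I(Wu),
\]
so that $(\mathcal Wu)'=(\I u)\dot W$ in the sense of distributions. By (R1), integration from $0$ and multiplication by $W$ both map $\mathcal V_{N-1}$ into $\mathcal V_N$. Since $1\in\mathcal V_N$, integration by parts gives
\begin{equation}\label{eq:ladder}
\I\mathcal K_N\subset\mathcal K_{N-1}\quad(N\ge1),\qquad \mathcal W\mathcal K_N\subset\mathcal K_{N-2}\quad(N\ge2).
\end{equation}

We will show that the elements of $\mathcal K_N$ oscillate exponentially fast. The reason is that multiplication by $\dot W$ moves part of the spectrum of a function to lower frequencies, and repeated integration makes that part dominant. On average, halving the frequency uses a bounded number of levels in \eqref{eq:ladder}. A function supported in $[0,1]$ cannot have a very low frequency, so the initial frequency must be high. The proof has to allow for exceptional time windows in which the noise is ineffective.

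\subsection{Degenerate intervals}

Let $a$ be a large power of $2$, and set
\begin{equation}\label{eq:param}
\kappa=a^{14},\quad M=a\kappa,\quad S=a^2\kappa,\quad d=a^{11}\kappa,\quad j=a^{12}\kappa,\quad b=a^{13}\kappa=a^{27}.
\end{equation}
Note that $\kappa M=a^2b$. Factors $a^{O(1)}$ will be absorbed into $C^\kappa$ without comment. For an interval $Q=[t_0,t_0+S]$ and $0\le k<M$, let
\[
\phi_k(t)=\mathbf 1_Q(t)\,\sin^\kappa\!\big(\pi(t-t_0)/S\big)\,e^{2\pi\ii k(t-t_0)/S}.
\]

\begin{define}[{\bf Degenerate interval}]
The interval $Q$ is $a$-degenerate if $\osc_QW\le b^3$ and there are a real $\nu$ with $|\nu|\le a$ and a complex polynomial $P$ with $\deg P<\kappa$ and $\max_Q|P|=1$, such that
\begin{equation}\label{eq:deg}
\Big|\int e^{\ii\nu t}P(t)\phi_k(t)\,dW(t)\Big|\le a^{-\kappa/2},\qquad 0\le k<M.
\end{equation}
\end{define}

\begin{prop}\label{prop:small}
For large $a$, a given interval of length $S$ is $a$-degenerate with probability at most $e^{-a^2b}$.
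\end{prop}

\begin{proof}
Take $Q=[0,S]$. Fix $\nu$ and $P$, and let $g_k=e^{\ii\nu t}P\phi_k$. Uniformly in $\zeta\in\mathbb C$ we have $\int_0^1\log|x-\zeta|\,dx\ge\log\max_{[0,1]}|x-\zeta|-C$. Factoring $P$, we see that the mean of $\log|g_0|$ over $Q$ is at least $-C\kappa$.

We now use Szeg\H{o}'s argument for Toeplitz determinants. Subtracting from $g_k$ a combination of $g_0,\ldots,g_{k-1}$ gives $g_0$ times a monic polynomial in $e^{2\pi\ii t/S}$. The logarithm of the modulus of a monic polynomial has nonnegative mean on the unit circle. By Jensen's inequality, the $L^2$ distance from $g_k$ to the span of its predecessors is therefore at least $C^{-\kappa}$. Thus $\|g_0\wedge\dots\wedge g_{M-1}\|\ge C^{-\kappa M}$.

By multilinearity, the same bound holds with a larger $C$ after each $g_k$ is replaced by a suitably chosen one of its real and imaginary parts. The Wiener integrals of these real functions have a joint density bounded by $C^{\kappa M}$. Hence \eqref{eq:deg}, with $2a^{-\kappa/2}$ on the right, has probability at most $a^{-\kappa M/3}$.

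The pairs $(\nu,P)$ have an $a^{-\kappa}$-net with at most $a^{3\kappa^2}$ elements, where polynomials carry the maximum norm on $Q$. By Markov's inequality for $P'$ and the bound on $\osc_QW$, passing to the nearest net point changes the integrals by at most $a^{O(1)-\kappa}$. The probability is thus at most $a^{3\kappa^2-\kappa M/3}\le e^{-\kappa M}$.
\end{proof}

The next proposition is deterministic.

\begin{prop}\label{prop:local}
Fix $\Lambda_0\ge1$, and let $a$ be sufficiently large. Let $W$ be continuous with oscillation at most $b^3$ on $[-b^2,b^2]$. Suppose that $C^1$ functions $U_0,\ldots,U_j$ and $G_1,\ldots,G_{d+1}$ on this interval satisfy
\[
U_i'=U_{i-1},\qquad G_i^{(j)}=U_i\dot W,\qquad |U_i|,|G_i|\le\Lambda_0,\qquad |U_0(0)|=1,\qquad |U_0'|\le\sqrt a .
\]
Then every interval $Q\subset[-2S,2S]$ of length $S$ is $a$-degenerate.
\end{prop}

\begin{proof}
\begin{enumerate}[label=\alph*),wide]
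\item \emph{Localization.} Choose a smooth cutoff $\chi$, supported in $(-b^2,b^2)$ and equal to $1$ on $[-b^2/2,b^2/2]$, with $|\chi^{(k)}|\le(Cj/b^2)^k\le j^{-k}$ for $k\le j+1$. It is obtained by convolving an indicator function with $j+1$ mollifiers of width $b^2/(10j)$. Let $Z=\chi U_j$ and $g=Z^{(j)}$. The Leibniz rule gives $|Z|,|g|\le C$ and $|g'|\le\sqrt a+C$. Also $|g(0)|=1$, and the $L^2$ norms of $Z$ and $g$ are at most $a^{O(1)}$.

\item \emph{Splitting into narrow bands.} Put $y(\omega)=\frac12+\frac1{4\omega}$. For $0\le k\le d$, define $v_k$ by
\[
\hat v_k(\omega)=(\ii\omega)^{j-1}\pi_k(\omega)\hat Z(\omega),\qquad \pi_k=\binom dk y^k(1-y)^{d-k}.
\]
Then $\sum_kv_k'=g$. Expanding $\pi_k$ in powers of $1/\omega$ gives
\begin{equation}\label{eq:vk}
v_k=\sum_{i=1}^{d+1}c_{ki}Z^{(j-i)},\qquad \sum_i|c_{ki}|\le2^d .
\end{equation}
For $|\omega|\le1/2$ this implies $|\hat v_k|\le2^{2d+1-j}|\hat Z|$. For $|\omega|\ge1/2$ we have $y\in[0,1]$, and Hoeffding's inequality gives $0\le\pi_k\le e^{-2d(y-k/d)^2}$. Let $v_k^\flat$ be the part of $v_k$ with frequencies in
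\[
\Omega_k=\{|\omega|\ge1/2:\ |y(\omega)-k/d|\le a^{-5}\}.
\]
Since $da^{-10}=a\kappa$ and $j=ad$, we obtain
\begin{equation}\label{eq:band}
\|v_k\|_{H^1}\le a^{O(1)},\qquad \|v_k-v_k^\flat\|_{H^1}\le a^{-\kappa}.
\end{equation}

\item \emph{Choice of a band.} Fix a Schwartz function $\psi_0$ with integral $1$ and spectrum in $[-1,1]$, and let $\psi(t)=a\psi_0(at)$. The bound on $g'$ gives $|g*\psi(0)|\ge1/2$. So some $v=v_k$ satisfies $|v*\psi'(0)|\ge1/(2d+2)$. By \eqref{eq:band} and the rapid decay of $\psi_0'$, this forces $\max_{[-1,1]}|v|\ge a^{-O(1)}$. It also forces $\Omega_k$ to contain a point $\nu$ with $|\nu|\le a$.

Every $\omega\in\Omega_k$ satisfies $|1/\omega-1/\nu|\le8a^{-5}$, and hence $|\omega-\nu|\le16a^{-3}$. Let $P_0$ be the Taylor polynomial of $e^{-\ii\nu t}v_k^\flat$ at $0$, of degree $\kappa-1$. Since $16a^{-3}\cdot2S=32\kappa/a$, Taylor's theorem and \eqref{eq:band} give
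\begin{equation}\label{eq:poly}
\|v-e^{\ii\nu t}P_0\|_{H^1(-2S,2S)}\le(C/a)^\kappa .
\end{equation}
In particular $\max_{[-1,1]}|P_0|\ge a^{-O(1)}$. Chebyshev's bound on the growth of a polynomial outside an interval then gives $\max_Q|P_0|\ge C^{-\kappa}$.

\item \emph{Testing against the noise.} Let $\phi$ be any of the functions $\phi_0,\ldots,\phi_{M-1}$ for $Q$. It belongs to $H^\kappa(\R)$. On $Q$ it is a combination of exponentials with frequencies at most $3\pi/a$, whose coefficients have absolute values summing to $1$. Thus $|\phi^{(\kappa)}|\le(3\pi/a)^\kappa$. Split $\phi=\phi^{\rm lo}+\phi^{\rm hi}$ at the frequency $|\omega|=1/4$. Then $\|\phi^{\rm hi}\|_{H^1}\le(C/a)^\kappa$.

With $\chi_1(t)=\chi(2t)$ we have $\phi=\chi_1\phi^{\rm lo}+\chi_1\phi^{\rm hi}$. The oscillation bound and \eqref{eq:band} give $|\int v\chi_1\phi^{\rm hi}\,dW|\le(C/a)^\kappa$. On the support of $\chi_1$, \eqref{eq:vk} gives $v\dot W=G^{(j)}$ with $G=\sum_ic_{ki}G_i$. Therefore
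\[
\Big|\int v\chi_1\phi^{\rm lo}\,dW\Big|\le2^d\Lambda_0\big\|(\chi_1\phi^{\rm lo})^{(j)}\big\|_{L^1}\le a^{O(1)}2^d\Big(\frac14+\frac2j\Big)^j\le a^{-\kappa}.
\]
By \eqref{eq:poly}, it follows that $|\int e^{\ii\nu t}P_0\phi\,dW|\le(C/a)^\kappa$. Dividing by $\max_Q|P_0|$ yields \eqref{eq:deg} for large $a$.\qedhere
\end{enumerate}
\end{proof}

\subsection{A barrier adapted to the Brownian path}

\begin{define}[{\bf Good window}]
A pair $(s,h)$ is $a$-good if the rescaled path $h^{-1/2}(W(s+h\,\cdot)-W(s))$ has oscillation at most $b^3$ on $[-b^2,b^2]$, and some interval $Q\subset[-2S,2S]$ of length $S$ is not $a$-degenerate for this path. Otherwise it is $a$-bad.
\end{define}

\begin{prop}\label{prop:barrier}
There is an absolute constant $\Lambda_0$ such that, for every sufficiently large power $a_0$ of $2$, there is $c_1\in(0,1)$ with the following property. Put $L=\lfloor c_1N\rfloor$ and $h_l=2^{L-2l}$. Almost surely, for all large $N$, there is a continuous function $\Psi:[0,\infty)\times[0,1]\to\R$ such that:
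\begin{enumerate}[label=(\roman*)]
\item $Lx/2-LN/8\le\Psi(x,t)\le Lx/2$;
\item for every $(x,t)$ there are $l\in\{0,\ldots,L-1\}$ and $a\ge a_0$ such that $(t,h_l)$ is $a$-good and, with $b=a^{27}$,
\begin{equation}\label{eq:barrier}
2^{\Psi(x-y,t')-\Psi(x,t)}\le\Lambda_0h_l^{y/2}\qquad\text{for } t'\in[0,1],\ |t'-t|\le b^2h_l,
\end{equation}
whenever $-403\le y\le0$. If $l\ge1$, then $b\le x$, and \eqref{eq:barrier} also holds for $0\le y\le b$.
\end{enumerate}
\end{prop}

\begin{proof}
\begin{enumerate}[label=\alph*),wide]
\item \emph{Counting bad scales.} Fix $t$ and $a$. Let $n_a(t)$ be the number of $l\in\{0,\ldots,L-1\}$ for which some $(s,h_l)$ with $|s-t|\le b^4h_l$ is $a$-bad. We claim that for large $a$,
\begin{equation}\label{eq:count}
\PP\big(n_a(t)\ge2\xi\big)\le2^{L+1}e^{-ab\xi}\qquad\text{for all }\xi>0 .
\end{equation}

Consider first the oscillation condition. For $l\in\mathbb Z$ let $Y_l=h_l^{-1/2}\osc_{[t-h_l,t+h_l]}W$. A failure at scale $l$ implies $Y_{l'}>b/2$, where $h_{l'}=4b^4h_l$. Let $A_k$ be $h_k^{-1/2}$ times the sum of the oscillations of $W$ on the two components of $\{s:h_{k+1}\le|s-t|\le h_k\}$. The $A_k$ are independent and identically distributed, and $\E e^{4cA_k^2}\le2$ for some $c>0$.

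We have $Y_l\le\sum_{k\ge l}2^{l-k}A_k$. By Cauchy-Schwarz, the sum of $Y_l^2$ over $L$ consecutive indices is at most $4\sum_k\theta_kA_k^2$, where $0\le\theta_k\le1$ and $\sum_k\theta_k=L$. Jensen's inequality gives $\E\exp(c\sum Y_l^2)\le2^L$. Hence at least $\xi$ such failures occur with probability at most $2^Le^{-cb^2\xi/4}$.

Any other bad scale $l$ implies the event $E_l$ that one of the intervals $t+Sh_l[k,k+1]$, with $k\ne-1,0$ and $|k|\le b^4$, is degenerate after rescaling by $h_l$. By Proposition~\ref{prop:small}, $\PP(E_l)\le3b^4e^{-a^2b}$. Events whose indices are congruent modulo $g=3\log_2b$ depend on increments over disjoint time sets, so they are independent. If at least $\xi$ of the $E_l$ occur, then at least $\xi/g$ occur in one residue class. This has probability at most $2^L(3b^4e^{-a^2b})^{\xi/g}$. The claim follows.

\item \emph{Summing over the scales.} Apply \eqref{eq:count} with $\xi=N/(b\sqrt a)$, for all $a\ge a_0$ and all $t$ in the grid $h_L\mathbb Z\cap[0,1]$. For large $a_0$ the probabilities sum to at most $e^{-N}$. By the Borel-Cantelli lemma we may assume
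\begin{equation}\label{eq:few}
n_a(t)<2N/(b\sqrt a)\qquad\text{for all such $a$ and $t$.}
\end{equation}
For $s\in[0,1]$ and $0\le l<L$, let $b(s,l)$ be the least $a^{27}$ such that $a\ge a_0$ and $(s,h_l)$ is $a$-good. By \eqref{eq:few}, this function is bounded. Put $b_0=a_0^{27}$ and
\[
\hat b_l(t)=\max\{b(s,l):\ |s-t|\le b(s,l)^3h_l\}.
\]
If $\hat b_l(t)=(2a)^{27}>b_0$, then $l$ is counted by $n_a$ at the grid point nearest to $t$. Hence $\sum_l\hat b_l(t)\le Lb_0+CN/\sqrt{a_0}$ for all $t\in[0,1]$.

\item \emph{Definition of the barrier.} For $0\le k<L$ define $B_k$ by
\[
B_k(t)^3=h_k^{-1}\sup\big\{b(s,l)^3h_l-|t-s|:\ s\in[0,1],\ \max(k-1,0)\le l<L\big\}.
\]
Then set
\[
T_k=\sum_{i<k}B_i,\qquad \Psi(x,t)=-\frac{Lx}2+\sum_{k=1}^L\big(x-T_k(t)\big)_+ .
\]
We have $b_0\le B_k(t)\le\max_{l\ge k-1}4^{-(l-k)/3}\hat b_l(t)$. Thus $T_L\le C(Lb_0+N/\sqrt{a_0})\le N/8$, provided $a_0$ is large and then $c_1$ is small. This proves (i).

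\item \emph{Local estimates.} Given $(x,t)$, let $l$ be the largest index in $\{1,\ldots,L-1\}$ with $T_{l+1}(t)\le x$. If there is none, let $l=0$. Put $b=b(t,l)$, and let $|t'-t|\le b^2h_l$. The function $B_k^3$ is $h_k^{-1}$-Lipschitz, and $B_k(t)\ge4^{-(l-k)/3}b$ for $k\le l+1$. For these $k$,
\[
|B_k(t')-B_k(t)|\le\frac{b^2h_l}{h_kB_k(t)^2}\le4^{-(l-k)/3}.
\]
Hence $\sum_{k\le\min(l+2,L)}|T_k(t')-T_k(t)|\le C_0$, where $C_0$ is absolute.

For $k\ge l+3$, the choice of $l$ gives $T_k(t')\ge x-C_0+b_0\ge x+403$. These terms therefore do not contribute to $\Psi(x-y,t')$ when $y\ge-403$. For $-403\le y\le0$ we obtain
\[
\Psi(x-y,t')\le\Psi(x,t)+C_0+|y|(l+2-L/2).
\]
If $l\ge1$, then $x-b\ge T_{l+1}(t)-B_l(t)=T_l(t)$. For $0\le y\le b$, replacing $x$ by $x-y$ thus lowers each of the first $l$ terms at $t$ by exactly $y$, and
\[
\Psi(x-y,t')\le\Psi(x,t)+C_0+y(L/2-l).
\]
This proves (ii) with $\Lambda_0=2^{C_0+806}$.\qedhere
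\end{enumerate}
\end{proof}

\subsection{The approximation theorem}

\begin{thm}[{\bf Approximation of oscillating functions}]\label{thm:osc}
There is an absolute constant $c_0\in(0,1)$ such that almost surely, for all large $N$,
\[
\operatorname{dist}_{L^2[0,1]}\big(e^{\ii\omega t},\mathcal V_N\big)\le e^{-c_0N^2}\qquad\text{for all real $\omega$ with }|\omega|\le e^{c_0N}.
\]
\end{thm}

\begin{proof}
Take $\Psi$ from Proposition~\ref{prop:barrier}, with $a_0$ large in terms of $\Lambda_0$. Let $\mathcal D=\I^{200}\mathcal W$. Give $\I$ degree $2$ and $\mathcal D$ degree $403$, and extend the degree additively to products. Let $u\in\mathcal K_N$ be nonzero. By \eqref{eq:ladder}, $\mathcal Au$ is supported in $[0,1]$ for every product $\mathcal A$ of $\I$ and $\mathcal D$ of degree at most $N$. Choose such a product $\mathcal A$ and a time $t\in[0,1]$ that maximize
\[
|\mathcal Au(t)|\,2^{-\Psi(N-\deg\mathcal A,\,t)}.
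\]
We claim that $\mathcal A$ is the identity.

Suppose not. Then $U=\mathcal Au$ equals $\I v$ or $\mathcal Dv$, where $v$ is a shorter product applied to $u$. Take $l$ and $a$ from Proposition~\ref{prop:barrier}(ii) at $(N-\deg\mathcal A,t)$, and put $h=h_l$. Let $\mathcal A'$ be any product for which $y=\deg\mathcal A'-\deg\mathcal A$ lies in the range allowed there. Maximality gives
\begin{equation}\label{eq:max}
|\mathcal A'u(t')|\le\Lambda_0h^{y/2}|U(t)|\qquad\text{for }|t'-t|\le b^2h .
\end{equation}
Outside $[0,1]$ this holds because the left side vanishes.

If $l=0$, then \eqref{eq:max} gives $\|v\|_\infty\le\Lambda_02^{-L}|U(t)|$. On the other hand, $|U(t)|\le(1+\osc_{[0,1]}W)\|v\|_\infty$. This is impossible for large $N$.

If $l\ge1$, define for $|s|\le b^2$
\[
U_i(s)=\frac{(\I^iU)(t+hs)}{h^i|U(t)|},\qquad
G_i(s)=\frac{(\I^{j-201}\mathcal D\I^{i-1}U)(t+hs)}{h^{j+i-1/2}|U(t)|}.
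\]
These functions satisfy the differential relations of Proposition~\ref{prop:local} for the rescaled Brownian path. The added degrees are at most $2j+2d+1\le b$, so \eqref{eq:max} bounds all of them by $\Lambda_0$. It remains to bound $U_0'$.

If $U=\I v$, then \eqref{eq:max} gives $|U_0'|\le\Lambda_0$. If $U=\mathcal Dv$, then \eqref{eq:max} bounds the rescalings of $v$ and $\I v$ by $\Lambda_0$. Integrating $(\mathcal Wv)'=(\I v)\dot W$ by parts shows that $U_0^{(200)}$ has oscillation at most $Cb^3$ on unit intervals. Since $|U_0|\le\Lambda_0$, the mean value theorem for finite differences gives $|U_0^{(200)}|\le Cb^3$. The Landau-Kolmogorov inequality on unit intervals now yields
\[
|U_0'|\le Cb^{3/200}=Ca^{81/200}\le\sqrt a .
\]
Proposition~\ref{prop:local} therefore contradicts the goodness of $(t,h)$. This proves the claim.

Let $k=\lfloor N/4\rfloor$. The claim and Proposition~\ref{prop:barrier}(i) give
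\[
\|\I^ku\|_\infty\le2^{-Lk+LN/8}\|u\|_\infty\le2^{-LN/9}\|u\|_\infty\qquad\text{for all }u\in\mathcal K_N .
\]
If a real $g\in L^2[0,1]$ is orthogonal to $\mathcal V_{N+1}$, then $\I g\in\mathcal K_N$. For $|\omega|\le2^{L/4}$, integrating by parts $k+1$ times gives
\[
\Big|\int_0^1g\,e^{\ii\omega t}dt\Big|\le|\omega|^{k+1}2^{-LN/9}\|g\|_{L^2}\le2^{-LN/30}\|g\|_{L^2}.
\]
The theorem follows by duality.
\end{proof}

\section{Learning the stochastic flow at a fixed time step}\label{sec:upper}

In Sections~\ref{sec:drivers} and~\ref{sec:flows} we fix a Brownian driver for which Assumption~\ref{ass} and Theorem~\ref{thm:osc} hold, and a set $\mathcal X_k$ containing it. Let $\x'\in\mathcal X_k$ be any driver with the same value of $\mu_N$. We denote its integrals by $J'_w$ and its flow by $F'$. The constants $C$, and the meaning of ``large $N$'', may depend on the Brownian driver, on $k$ and on the system, but not on $\x'$. Put
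\[
N_1=\lfloor N/3\rfloor,\qquad N_2=\lfloor N_1/2\rfloor,\qquad \delta=e^{-c_0N_1/2}.
\]

\subsection{Drivers with the same multiple integrals}\label{sec:drivers}

\begin{prop}\label{prop:close}
Let $R_t=\J'(0,t)^{-1}\J(0,t)$. For large $N$,
\[
|R_t^w|\le\delta^{|w|/3}\qquad\text{for all }t\in[0,1]\text{ and }|w|\le N_2 .
\]
\end{prop}

\begin{proof}
For a combination $g=\sum_{|w|\le N_1+1}c_wJ_w(0,\cdot)$, let $g^*$ be the combination of the $J'_w(0,\cdot)$ with the same coefficients. By (R1), $\int_0^1J_vJ_w\,dt$ is a fixed linear function of $\mu_N$ when $|v|+|w|<N$. So $g\mapsto g^*$ preserves $L^2$ norms and integrals of products.

Let $|\omega|\le\delta^{-2}$ and $\eta=\delta^{2N_1}$. By Theorem~\ref{thm:osc} there is $\psi\in\mathcal V_{N_1}$ with $\|\psi-e^{\ii\omega t}\|_{L^2}\le\eta$. The residual $\psi-1-\ii\omega\int_0^t\psi$ has norm at most $(1+|\omega|)\eta$. The same bound therefore holds for $\varrho=\psi^*-1-\ii\omega\int_0^t\psi^*$. Solving this Volterra equation gives
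\[
\psi^*(t)-e^{\ii\omega t}=\varrho(t)+\ii\omega\int_0^te^{\ii\omega(t-s)}\varrho(s)\,ds ,
\]
so $\|\psi^*-e^{\ii\omega t}\|_{L^2}\le(1+|\omega|)^2\eta$. Since $\int\psi g=\int\psi^*g^*$, we conclude that
\[
\Big|\int_0^1e^{\ii\omega s}(g-g^*)\,ds\Big|\le5\delta^{-4}\eta\,\|g^*\|_{L^2}.
\]
Fix $t$, and let
\[
\phi(s)=\delta^{-1}e^{-(s-t)^2/(2\delta^2)}=(2\pi)^{-1/2}\int_\R e^{-\delta^2\omega^2/2}e^{\ii\omega(s-t)}d\omega .
\]
The frequencies $|\omega|>\delta^{-2}$ have total weight at most $C\delta^{-1}e^{-1/(2\delta^2)}$. For large $N$ we thus have
\begin{equation}\label{eq:avg}
\Big|\int_0^1\phi\,(g-g^*)\,ds\Big|\le\delta^{N_1}\|g^*\|_{L^2}.
\end{equation}

For $1\le|w|\le N_2$, let $g_w(s)$ be the square of the coefficient of $e_w$ in $\J'(0,t)^{-1}\J(0,s)$. By (R1), $g_w\in\mathcal V_{N_1}$ and $g_w^*(s)=J'_w(t,s)^2$. From (R2), the moments of the Gaussian, and \eqref{eq:avg}, we get
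\[
\int_0^1\phi\,g_w\,ds\le(CN\delta^\alpha)^{2|w|}.
\]
Divide by the right side, multiply by $(2m+2)^{-|w|}$, and sum over $w$. The result is at most $1$. The integral of $\phi$ over $[0,1]\cap[t-\delta,t+\delta]$ is at least $1/2$. Hence, with a larger $C$, there is one point $s$ in this set at which $g_w(s)\le(CN\delta^\alpha)^{2|w|}$ for all these $w$.

Finally, $R_t=\J'(0,t)^{-1}\J(0,s)\,\J(s,t)$, so $|R_t^w|\le(CN\delta^\alpha)^{|w|}$ by (R2). Since $\alpha>1/3$, the proposition follows.
\end{proof}

\subsection{Comparison of the flows}\label{sec:flows}

Continuity of the solution map uses only the first two levels of Proposition~\ref{prop:close}, and would give an error $e^{-cN}$. We use all $N_2$ levels, together with the fact that $R_0=R_1=1$ up to level $N$.

\begin{prop}\label{prop:flows}
There is a complex neighborhood $K'$ of $K$, independent of $N$ and $\x'$, such that for large $N$ the map $F'_{1,0}$ is defined on $K'$ and
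\[
\sup_{K'}|F'_{1,0}-F_{1,0}|\le e^{-c_0N^2/150}.
\]
\end{prop}

\begin{proof}
Let $K_t=F_{t,0}(K)$ and $\varphi_t=F_{1,t}$. By (R4) and compactness, there is $\rho>0$ such that the complex $4\rho$-neighborhoods of the $K_t$ lie in a compact subset of $\mathcal O$, and $\varphi_t$ is holomorphic and bounded on them, uniformly in $t$.

By Proposition~\ref{prop:close} and (R3), $\x'$ tends to the Brownian driver as $N\to\infty$, uniformly in the choice of $\x'$. So there is a neighborhood $K'$ such that, for large $N$ and $z\in K'$, the solution $y_t=F'_{t,0}(z)$ exists and stays within $\rho$ of $K_t$. Define
\[
\Theta_t=\sum_{|w|\le N_2}R_t^w\,(V_w\varphi_t)(y_t).
\]
Then $\Theta_0=F_{1,0}(z)$ and $\Theta_1=F'_{1,0}(z)$.

Let $0\le t-s\le\delta$. For large $N$, the function $\varphi_t$ is holomorphic and bounded on $B(y_s,2\rho)$. In $\Theta_t$, expand $(V_w\varphi_t)(y_t)$ around $y_s$ to order $N_2-|w|$, using the driver $\x'$. Propositions~\ref{prop:taylor} and~\ref{prop:close} give
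\[
\Big|\Theta_t-\sum_{|v|\le N_2}\big(\J'(s,t)R_t\big)^v\,(V_v\varphi_t)(y_s)\Big|\le(CN\delta^{1/3})^{N_2+1}.
\]
In $\Theta_s$, write $\varphi_s=\varphi_t\circ F_{t,s}$ and expand it to order $N_2-|w|$, using the Brownian driver. The remainder is holomorphic on $B(y_s,\rho)$ and satisfies \eqref{eq:taylor} there, so \eqref{eq:cauchy} controls the effect of $V_w$ on it. This gives
\[
\Big|\Theta_s-\sum_{|v|\le N_2}\big(R_s\J(s,t)\big)^v\,(V_v\varphi_t)(y_s)\Big|\le(CN\delta^{1/3})^{N_2+1}.
\]
The two sums are equal, because
\[
\J'(s,t)R_t=\J'(0,s)^{-1}\J(0,t)=R_s\J(s,t).
\]
Summing over $\lceil1/\delta\rceil$ subintervals, we obtain for large $N$
\[
|\Theta_1-\Theta_0|\le4\delta^{-1}(CN\delta^{1/3})^{N_2+1}\le\delta^{N_2/4}\le e^{-c_0N^2/150}.\qedhere
\]
\end{proof}

\subsection{Convergence theorem for PGFHNNs}

A PGFHNN \cite{BT} is a finite composition of Lagrange-d'Alembert-Euler maps
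\begin{equation}\label{eq:lde}
\bar q=q+\frac{\partial T}{\partial p}(p,\mu),\qquad \bar p=p-\frac{\partial U}{\partial q}(\bar q,\mu)+f(\bar q,p,\mu),
\end{equation}
in which $T$, $U$ and $f$ are multilayer perceptrons. We fix an integer $r\ge0$ and a bounded, non-constant activation function of class $C^{r+1}$, such as $\tanh$.

\begin{thm}[{\bf Convergence of PGFHNNs at a fixed time step}]\label{thm:upper}
There is an absolute constant $c>0$ with the following property. Under Assumption~\ref{ass}, there are PGFHNNs $\Phi_N$, with non-random weights, such that almost surely
\[
\|F-\Phi_N(\cdot,\mu_N)\|_{C^r(K)}\le e^{-cN^2}\qquad\text{for all large }N .
\]
\end{thm}

\begin{proof}
\begin{enumerate}[label=\alph*),wide]
\item A continuous map on a compact metric space has a Borel right inverse on its image. Apply this to the map $\mu_N$ on each $\mathcal X_k$. For a given value $\mu$, use the least $k$ for which $\mu$ is attained. This defines a Borel choice $\x_N(\mu)$ of a driver with integrals $\mu$. The driver $\x_N(\mu_N)$ belongs to every $\mathcal X_k$ that contains the Brownian driver. By Proposition~\ref{prop:flows} and Cauchy's estimates, almost surely for large $N$ its flow is within $Ce^{-c_0N^2/150}$ of $F$ in $C^r(K)$.

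It now suffices to find a PGFHNN that is within $2e^{-N^2}$ of the flow of $\x_N(\mu_N)$ whenever that flow is defined on $K$, except on an event of probability at most $2^{1-N}$. The Borel-Cantelli lemma then proves the theorem with $c=c_0/200$.

\item Multiply $H_i$ and $f_i$ by a smooth cutoff that equals $1$ on a large ball. Outside an event of probability $2^{-N}$, this does not change the flow near $K$ when it is defined there. We work with the cut-off system from now on.

By (R3), (R4) and inner regularity of the law of $\mu_N$, there are finitely many disjoint compact parameter sets $A_i$, of total probability at least $1-2^{-N}$, and smooth paths $x_i$ with the following property. For $\mu\in A_i$, the flows of $\x_N(\mu)$ and $x_i$ differ by at most $e^{-N^2}$ in $C^r(K)$. Choose smooth functions $\theta_i$ with disjoint compact supports and $\theta_i=1$ on $A_i$. The path $\sum_i\theta_i(\mu)x_i$ drives a smooth parametric forced Hamiltonian system. Subdividing $[0,1]$, we write its flow as a composition of smooth maps that are as $C^1$-close to the identity in $z$ as we wish, uniformly in $z$ and $\mu$.

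\item Each such map $(q,p)\mapsto(Q,P)$ is a composition of two maps \eqref{eq:lde} with smooth coefficients:
\[
(q,p)\longmapsto(q-p,\ Q-q+p)\longmapsto(Q,P).
\]
For the first, take $T=-|p|^2/2$ and $U=0$. The new momentum is a smooth function of $(q-p,p,\mu)$, which determines $f$. For the second, take $T=|p|^2/2$ and $U=0$. The map $(q,p)\mapsto(Q,Q-q+p)$ is uniformly $C^1$-close to the identity, and hence a diffeomorphism. So $P$ is a smooth function of $(Q,Q-q+p,\mu)$, which again determines $f$.

Perceptrons are dense in $C^{r+1}$ on compact sets \cite[Theorem~3]{Hornik}, and composition is continuous for $C^r$ convergence on compact sets. Replacing the finitely many coefficients by perceptrons gives $\Phi_N$.\qedhere
\end{enumerate}
\end{proof}

\section{Optimality of the rate}\label{sec:lower}

For a nonempty word $w=i_1\ldots i_k$, let $[w]=[e_{i_1},[e_{i_2},\ldots,e_{i_k}]]$. Let $V_{[w]}$ be the corresponding bracket of vector fields, and define
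\[
\beta_k=\max_{|w|=k}\ \max_{z\in K}|V_{[w]}(z)| .
\]
If $|w|=N+1$, multiplying the signature by $\exp(s[w])$ leaves $\mu_N$ unchanged but moves the solution. We first show that, for sufficiently small $s$, it hardly changes the law of the signature.

\subsection{Translations of the law of the multiple integrals}

Let $\mathcal T_N$ be the tensor algebra truncated at level $N$, with orthonormal basis $(e_w)$.

\begin{prop}\label{prop:tv}
There is a constant $C$, depending only on $m$, such that for $2\le|w|\le N$, for $s\in\R$, and for every Borel set $E\subset\mathcal T_N$,
\[
\big|\PP\big(\exp(s[w])\J(0,1)\in E\big)-\PP\big(\J(0,1)\in E\big)\big|\le|s|\,e^{CN^2}.
\]
\end{prop}

\begin{proof}
All series are truncated at level $N$. Put $D=\dim\mathcal T_N\le(m+1)^{N+1}$.
\begin{enumerate}[label=\alph*),wide]
\item \emph{A mean-square bound.} We claim that for $\xi\in\mathcal T_N$,
\begin{equation}\label{eq:gram}
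\int_0^1\E\langle\xi,\J(0,t)\rangle^2dt\ge e^{-CN^2}|\xi|^2 .
\end{equation}
Conversion between It\^o and Stratonovich integrals replaces a word by at most $2^N$ words that are no longer, with coefficients at most $1$ in modulus \cite{KP}. It therefore suffices to prove \eqref{eq:gram} for It\^o integrals.

The It\^o integral of $0^{a_0}i_10^{a_1}\ldots i_k0^{a_k}$, with $i_1,\ldots,i_k\ge1$, is the $k$-fold Wiener integral of $\prod_lx_l^{a_l}/a_l!$. Here $x_0,\ldots,x_k$ are the gaps in $0<s_1<\dots<s_k<t$. By the It\^o isometry, the left side of \eqref{eq:gram} is a sum over $(i_1,\ldots,i_k)$ of integrals of squared polynomials in $x_0,\ldots,x_k$ over the unit simplex. That simplex contains the cube $[0,1/(N+1)]^{k+1}$. Rescaling the cube and removing the factorials costs a factor $e^{-CN\log N}$. The Gram matrix of $1,x,\ldots,x^N$ on $[0,1]$ has least eigenvalue at least $e^{-CN}$, because the orthonormal Legendre polynomials have coefficients at most $C^N$. Taking tensor products proves \eqref{eq:gram}.

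\item \emph{A pathwise bound.} Let $0<\eta\le e^{-C_1N^2}$, where $C_1$ is large. By (R2), the event $\mathcal G=\{\Lambda\le\eta^{-1/N}\}$ has probability at least $1-\eta^{1000}$. On $\mathcal G$, the coefficients of $\J(s,t)$ have absolute values summing to at most $\eta^{-2}$. Also, $\J(0,\cdot)$ has $\alpha$-H\"older constant at most $\eta^{-4}$.

Let $k=2N(8D+1000)$ and $t_i=i/k$, and fix a unit vector $\xi$. On $[t_i,t_{i+1}]$ we have $\langle\xi,\J(0,t)\rangle=\langle\xi_i,\J(t_i,t)\rangle$, where $\xi_i$ depends only on the path up to $t_i$. On $\mathcal G$ we have $|\xi_i|\ge\eta^2$. Whenever $|\xi_i|\ge\eta^2$, scaling and \eqref{eq:gram} give a time in $[t_i,t_{i+1}]$ at which the conditional $L^2$ norm of this expression is at least $k^{-N}e^{-CN^2}\eta^2\ge\eta^3$.

The Carbery-Wright inequality \cite{CW} states that $\PP(|Z|\le\eta\|Z\|_{L^2})\le CN\eta^{1/N}$ for a nonzero Gaussian polynomial $Z$ of degree at most $N$. It extends to Wiener chaos by approximation, and here $CN\eta^{1/N}\le\eta^{1/(2N)}$. Conditioning successively on the $k$ intervals gives
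\[
\PP\Big(\mathcal G,\ \sup_t|\langle\xi,\J(0,t)\rangle|\le\eta^4\Big)\le\eta^{8D+1000}.
\]
The unit sphere has an $\eta^7$-net with at most $\eta^{-8D}$ points. So, with probability at least $1-2\eta^{1000}$, the event $\mathcal G$ occurs and the supremum is at least $\eta^5$ for every unit $\xi$. The H\"older bound then implies
\begin{equation}\label{eq:path}
\int_0^1\langle\xi,\J(0,t)\rangle^2dt\ge\eta^{36}|\xi|^2\qquad\text{for all }\xi\in\mathcal T_N .
\end{equation}

\item \emph{The Malliavin matrix.} Let $\mathfrak g\subset\mathcal T_N$ be the span of the brackets $[v]$ other than $e_0$. For $1\le i\le m$ put
\[
A_i(t)=\J(0,t)e_i\J(0,t)^{-1}=\sum_vJ_v(0,t)[vi]\in\mathfrak g,\qquad
\Gamma=\sum_{i=1}^m\int_0^1A_i(t)\otimes A_i(t)\,dt .
\]
We regard $\Gamma$ as an operator on $\mathfrak g$. For a unit vector $\zeta\in\mathfrak g$, Dynkin's formula $\zeta=\sum_v\zeta^v[v]/|v|$ shows that $|\langle\zeta,[v]\rangle|\ge D^{-1/2}$ for some word $v\ne0$. By antisymmetry we may assume that the last letter of $v$ is not $0$. Hence \eqref{eq:path} implies $\Gamma\ge\eta^{37}$. Since $\eta\le e^{-C_1N^2}$ was arbitrary, we conclude that $\|\Gamma^{-1}\|_{L^{16}}\le e^{CN^2}$.

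\item \emph{Integration by parts.} The Malliavin derivative of $\J(0,1)$ with respect to $W^i$ at time $t$ is $A_i(t)\J(0,1)$. Its derivative in the direction $u_i(t)=\langle A_i(t),\Gamma^{-1}[w]\rangle$ is therefore $[w]\J(0,1)$. By hypercontractivity, $A_i(t)$ and its Malliavin derivative have $L^p$ norms at most $C_p^N$. Thus $\|u\|_{\mathbb D^{1,2}}\le e^{CN^2}$.

The Skorokhod integral of $u$ has $L^2$ norm at most $\|u\|_{\mathbb D^{1,2}}$ \cite[Section~1.3]{Nua}. Duality gives
\[
\Big|\frac{d}{ds}\Big|_{s=0}\E\,\phi\big(\exp(s[w])\J(0,1)\big)\Big|\le e^{CN^2}\|\phi\|_\infty\qquad\text{for }\phi\in C_c^\infty(\mathcal T_N).
\]
Apply this to the functions $\phi(\exp(s[w])\,\cdot)$ and integrate in $s$.\qedhere
\end{enumerate}
\end{proof}

\subsection{Lower bound for arbitrary models}

\begin{thm}[{\bf Lower bound}]\label{thm:lower}
There is a constant $C$, depending only on $m$, with the following property. Under Assumption~\ref{ass}, for every sequence of Borel maps $\Phi_N$, almost surely
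\[
\sup_{z\in K}|F(z)-\Phi_N(z,\mu_N)|\ge e^{-CN^2}\min(1,\beta_{N+1})^2\qquad\text{for all large }N .
\]
\end{thm}

\begin{proof}
We may assume $\beta=\beta_{N+1}>0$. Choose $z\in K$ and $|w|=N+1$ with $|V_{[w]}(z)|=\beta$. For a large constant $C_2$, put
\[
N'=8(N+1),\qquad h=e^{-C_2N}\min(1,\beta)^{1/(N+1)},\qquad \epsilon=h^{2(N+1)},\qquad \sigma=10\epsilon/\beta .
\]
Then $\sigma\le10h^{N+1}e^{-C_2N(N+1)}$. Define the linear map
\[
Z(g)=\sum_{|v|\le N'}g^v\,(V_v\,\mathrm{id})(z),\qquad g\in\mathcal T_{N'}.
\]
By Proposition~\ref{prop:taylor}, almost surely for large $N$,
\begin{equation}\label{eq:Z}
|F_{h,0}(z)-Z(\J(0,h))|\le h^{N'/4}=\epsilon .
\end{equation}

Let $\hat y=F_{1,h}^{-1}(\Phi_N(z,\mu_N))$ when this is defined, and let $\hat y=0$ otherwise. Condition on the increments of $W$ after time $h$. Then $\hat y$ is a Borel function of the levels at most $N$ of $\J(0,h)$. Let $\lambda$ be the law of $\J(0,h)$ in $\mathcal T_{N'}$, which is unaffected by the conditioning, and let
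\[
E=\big\{g:\ g^\emptyset=1,\ \ |g^v|\le h^{|v|/4}\text{ for all }v,\ \ |Z(g)-\hat y(g)|\le2\epsilon\big\}.
\]

Put $k=\lceil e^N\rceil$. We claim that for large $N$ the sets $\exp(i\sigma[w])E$, $0\le i<k$, are disjoint. Let $g\in E$ and $g_s=\exp(s[w])g$, where $0\le s\le k\sigma\le h^{N+1}$. The coefficients of $[w]$ have absolute values summing to at most $2^N$, so $|g_s^v|\le(3h^{1/4})^{|v|}$. Since $V_{[w]}$ is a first-order operator,
\[
\frac d{ds}Z(g_s)=\Big(\mathrm{Id}+\sum_{1\le|v|\le N'-N-1}g_s^v\,\partial_z(V_v\,\mathrm{id})(z)\Big)V_{[w]}(z).
\]
By \eqref{eq:cauchy}, and because $Nh^{1/4}\to0$, the sum has norm at most $1/2$ for large $N$. Thus $|Z(g_s)-Z(g)|\ge s\beta/2\ge5\epsilon$ when $s\ge\sigma$. But $\hat y(g_s)=\hat y(g)$, so $g_s\notin E$. This proves the claim.

By Brownian scaling and Proposition~\ref{prop:tv}, each of these $k$ sets has $\lambda$-measure at least $\lambda(E)-k\sigma h^{-(N+1)}e^{CN'^2}$. If $C_2$ is large in terms of $m$, we get
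\[
\lambda(E)\le k^{-1}+10k\,e^{CN'^2-C_2N(N+1)}\le2e^{-N}.
\]
By the Borel-Cantelli lemma, almost surely $\J(0,h)\notin E$ for large $N$. By (R2), $\J(0,h)$ eventually satisfies the coefficient bounds in the definition of $E$. So \eqref{eq:Z} gives $|\hat y-F_{h,0}(z)|>\epsilon$.

Finally, by (R4), the maps $F_{1,h}^{-1}$ are defined and Lipschitz on a neighborhood of $F(K)$, uniformly in $h$. Hence $|\Phi_N(z,\mu_N)-F(z)|$ is at least a positive random constant times
\[
\epsilon=e^{-2C_2N(N+1)}\min(1,\beta)^2 .\qedhere
\]
\end{proof}

\subsection{Systems for which the order is exact}\label{sec:exact}

\begin{thm}[{\bf Exact order of convergence}]\label{thm:exact}
Let Assumption~\ref{ass} hold, together with one of the following conditions:
\begin{enumerate}[label=(\roman*)]
\item the Lie algebra $\mathfrak L$ generated by $V_0,\ldots,V_m$ is finite-dimensional and not nilpotent, and $K$ has interior points;
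\item there is $z\in K$ such that $V_0(z)=0$, the matrix $\partial_zV_0(z)$ is invertible, and $V_i(z)\ne0$ for some $i$.
\end{enumerate}
Then there are PGFHNNs whose error on $K$ is almost surely at most $e^{-cN^2}$ for large $N$. Every sequence of Borel functions of $\mu_N$ has error almost surely at least $e^{-CN^2}$ for large $N$. Here $c$ is absolute and $C$ depends only on $m$.
\end{thm}

\begin{proof}
By Theorems~\ref{thm:upper} and~\ref{thm:lower}, it suffices to show that $\beta_{N+1}\ge e^{-O(N)}$. In case (ii), this follows from
\[
\big(\mathrm{ad}_{V_0}^NV_i\big)(z)=\big(-\partial_zV_0(z)\big)^NV_i(z).
\]

In case (i), the maximum on $K$ is a norm on $\mathfrak L$, by analyticity. Let $\rho_N$ be the largest norm of a product of $N$ of the operators $\mathrm{ad}_{V_i}$ on $\mathfrak L$. This sequence is submultiplicative, so $\rho_N\ge\rho^N$, where $\rho=\lim\rho_N^{1/N}$. If $\rho=0$, then every such product is nilpotent. By Levitzki's theorem, a semigroup of nilpotent matrices is simultaneously strictly triangularizable \cite{RR}, so $\mathfrak L$ would be nilpotent. Hence $\rho>0$. The algebra $\mathfrak L$ has a basis of brackets $V_{[w]}$, and $\beta_{k+1}\le\rho_1\beta_k$. It follows that $\rho_N=O(\beta_{N+1})$.
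\end{proof}

Condition (i) covers every non-nilpotent system with affine vector fields. Condition (ii) covers the Langevin system
\[
dq=p\,dt,\qquad dp=-\big(\nabla U(q)+\nu p\big)\,dt+dW
\]
whenever $K$ contains $(q_*,0)$ for a non-degenerate critical point $q_*$ of $U$. The damped stochastic pendulum is an example.

\paragraph{Remark.} Suppose that $K$ has interior points and $\mathfrak L$ is not nilpotent. Then every $\beta_k$ is positive, so by Theorem~\ref{thm:lower} no finite set of multiple integrals determines $F$. The Kubo oscillator used in the experiments of \cite{BT} lies on the other side of this alternative. Its vector fields commute, and the Wiener increment alone determines its flow.

\paragraph{Remark.} Nonlinear dependence on $\mu_N$ is necessary. For $dq=p\,dt$, $dp=-q\,dt+dW$, the random part of $p(1)+\ii q(1)$ is $\int_0^1e^{\ii(1-t)}dW$. The first-chaos component of a linear function of $\mu_N$ is $\int_0^1P\,dW$ with $\deg P<N$. Test the difference against the Legendre polynomial of degree $N$. Rodrigues' formula shows that the root-mean-square error is at least $e^{-CN\log N}$.

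\section{Summary}\label{sec:summary}

At a fixed time step, the multiple Stratonovich integrals of length at most $N$ determine an analytic stochastic flow to within $e^{-cN^2}$, and PGFHNNs attain this accuracy. Unless the Lie brackets of length $N$ vanish or decay extremely fast, no model based on the same integrals does better than $e^{-CN^2}$. This makes the formal parametrization in \cite{BT} rigorous and gives the order of its truncation error.

Several questions remain open. The constants $c$ and $C$ obtained here are far apart, and we do not know whether the logarithm of the optimal error, divided by $N^2$, has a limit. The results are asymptotic, and they give no bound on the size of the networks or the cost of training them. It would also be useful to know how precisely the integrals must be supplied for the rate to persist.

\end{document}
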